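# BREAKDOWN POINTS AND LARGE DEVIATIONS OF AFFINE EQUIVARIANT COVARIANCE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

For samples from a density in $\mathbb R^p$ with power tails of index $\nu$, we determine the best possible tail exponents of the largest and smallest eigenvalues of an affine equivariant covariance estimator, for every sample size and attainable breakdown point. Both exponents decrease as the breakdown point increases. A single estimator attains both, for all $\nu$, when it is tuned to resist at least $p-1$ outliers. For $p\ge2$, the minimum volume ellipsoid, the $S$-estimators with maximal breakdown point and their one-step reweighted versions miss the best exponent for the largest eigenvalue by a factor tending to $\max(p,\nu)$ as the sample size grows.

*Key words and phrases.* Breakdown point, affine equivariance, tail exponent, minimum volume ellipsoid, reweighting.

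**1. Introduction.** The breakdown point of Donoho and Huber (1983) describes an estimator under the worst replacement of some observations. The tail performance $B$ of Jurečková (1981) describes it under random sampling, by comparing the log probability that the estimate exceeds a large bound with that for a single observation. He, Jurečková, Koenker and Portnoy (1990) connected the two notions, and Lopuhaä and Rousseeuw (1991), Theorem 4.1, carried the connection over to $\mathbb R^p$. At algebraically tailed spherical distributions they obtained
$$m^*\le B\le n-m^*+1 \tag{1.1}$$
for translation equivariant location estimators that are monotone in each observation and have breakdown point $m^*/n$ at every sample. In this class, a higher breakdown point guarantees better tails. Kušnier and Mizera (2001) pursued the univariate question, and Zuo (2003) treated monotone and halfspace depth based estimators of multivariate location.

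These results do not cover covariance estimators, nor the minimum volume ellipsoid (MVE) and $S$-estimators whose breakdown points Lopuhaä and Rousseeuw derive. We ask how far (1.1) extends to them, for densities of order $\|x\|^{-p-\nu}$ at infinity that are locally bounded away from $0$ and $\infty$. We know of no earlier determination of the optimal exponents. Deviation bounds such as those of Ostrovskii and Rudi (2019) address a different question, since they assume fourth moments and tune the estimator to a confidence level.

Section 2 considers affine equivariant covariance estimators that resist $m$ outliers. With $s=n-m-p$, we show that the probability of a standard deviation above $a$ cannot decay faster than $a^{-\alpha^*}$, where
$$\alpha^*=s\nu+(p-1)\min(\nu,s-1).$$
The probability of a standard deviation below $1/a$ cannot decay faster than $a^{-s}$.

Section 3 shows that each exponent is attained for every $m$ allowed by the breakdown bound of Davies (1987), and that both are attained together when $m\ge p-1$. It also shows that the best two-sided tail performance at breakdown point $m^*/n$ is exactly $n-p-m^*+1$. For covariance matrices, therefore, a high breakdown point costs tail performance even at heavy tails.

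Section 4 turns to estimators that minimize a volume. For fixed $p\ge2$ and $\nu$, the MVE estimators of location and of the largest eigenvalue have
$$B=m^*/\max(p,\nu)+O(1)\qquad\text{as } n\to\infty,$$
and so does the largest eigenvalue of an $S$-estimator with maximal breakdown point. Thus the lower bound in (1.1) fails for them in large samples. Section 5 shows that one-step reweighting preserves this defect.

**2. Maximal tail exponents of equivariant estimators.** Let $X=(x_1,\dots,x_n)$, $n\ge p+1$, consist of independent observations in $\mathbb R^p$ with a density $f$ such that
$$c(1+\|x\|)^{-p-\nu}\le f(x)\le c'(1+\|x\|)^{-p-\nu} \tag{2.1}$$
for some $\nu,c,c'>0$. Every multivariate $t$ distribution with $\nu$ degrees of freedom qualifies. No symmetry is needed. The symbols $\lesssim$ and $\gtrsim$ hide constants that do not depend on the sample or on the scale parameters $a,b,D,L$.

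Let $P$ be a nonzero orthogonal projection and $b\ge0$. Integration of (2.1) over the fibers of $P$ shows that the measure $\Pr(Px_1\in\cdot\,,\|x_1\|\ge b)$ has density and total mass $\lesssim(1+b)^{-\nu}$. Hence for $0<\theta<1$, uniformly over proper affine subspaces $\Pi$,
$$\mathbb E\big[\operatorname{dist}(x_1,\Pi)^{-\theta};\ \|x_1\|\ge b\big]\lesssim(1+b)^{-\nu}. \tag{2.2}$$

Estimators are assumed Borel measurable. A covariance estimator $C_n$ takes positive semidefinite values, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. It is *affine equivariant* if $C_n(AX+v)=AC_n(X)A^{\mathrm T}$ for all nonsingular $A$ and all $v$. Its breakdown point satisfies $\varepsilon^*(C_n,X)>m/n$ when the eigenvalues stay in a compact subset of $(0,\infty)$ under all replacements of at most $m$ points of $X$. A collection is in *general position* if no hyperplane contains $p+1$ of its points. At such collections, Davies (1987) showed that affine equivariance implies $\varepsilon^*\le\lfloor(n-p+1)/2\rfloor/n$.

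Define the tail exponents
$$\alpha(C_n)=\liminf_{a\to\infty}\frac{-\log\Pr(\lambda_1>a^2)}{\log a},\qquad \beta(C_n)=\liminf_{a\to\infty}\frac{-\log\Pr(\lambda_p<a^{-2})}{\log a}.$$
For a location estimator, define $\alpha(t_n)$ in the same way from $\Pr(\|t_n\|>a)$.

A single observation exceeds $a$ with probability of order $a^{-\nu}$, and falls within $1/a$ of a given hyperplane with probability of order $a^{-1}$. The counterparts of Jurečková's measure are therefore $\alpha/\nu$ and $\beta$. We call $\min(\alpha/\nu,\beta)$ the *two-sided tail performance*.

THEOREM 2.1. *Let $m\ge0$ and $s=n-m-p\ge1$. Let $C_n$ be affine equivariant, with $\varepsilon^*(C_n,X)>m/n$ for all $X$ in a set that is not Lebesgue null. Then under* (2.1),
$$\alpha(C_n)\le\alpha^*:=s\nu+(p-1)\min(\nu,s-1),\qquad \beta(C_n)\le s.$$

PROOF. As in Davies's argument, we apply an affine map to part of the sample. Let $\Omega$ be the set of samples with all $\|x_i\|\le R$ whose first $p+1$ points span a simplex of volume at least $1/R$. Let $\Omega_0\subset\Omega$ consist of the samples at which all eigenvalues stay in $[1/R,R]$ under $m$ replacements. Fix $R$ so large that $\Omega_0$ has positive outer probability.

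Suppose that $\Phi$ is smooth and one-to-one on $\Omega$, and that its absolute Jacobian times $f^{\otimes n}(\Phi(X))/f^{\otimes n}(X)$ is at least $\kappa$ there. A change of variables gives, for every Borel set $\mathcal E$,
$$\Pr(X\in\mathcal E)\ge\kappa\Pr(X\in\Omega,\ \Phi(X)\in\mathcal E). \tag{2.3}$$

For $L\ge1$, consider three affine maps depending on $X$:

- $g_1$ is the dilation with center $x_1$ and ratio $L$.
- $g_2$ fixes $x_1,\dots,x_p$ and sends $x_{p+1}$ to $x_1+L(x_{p+1}-x_1)$.
- $g_3$ fixes the hyperplane through $x_1,\dots,x_p$ and contracts the orthogonal direction by the factor $L$.

For each of them put
$$\Phi(X)=(gx_1,\dots,gx_{n-m},x_{n-m+1},\dots,x_n).$$
The map $g$ can be recovered from $\Phi(X)$, so $\Phi$ is one-to-one. Its derivative is block triangular, and the three Jacobians are $L^{p(s+p-1)}$, $L^{p+s-1}$ and $L^{-s}$.

The first two maps move $s+p-1$ and $s$ points, respectively, to positions of norm $\lesssim L$. Each such point contributes a density ratio $\gtrsim L^{-p-\nu}$. The third map keeps all points bounded. Thus (2.3) holds with $\kappa$ of order
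$$L^{-(s+p-1)\nu},\qquad L^{-s\nu-(p-1)(s-1)},\qquad L^{-s},$$
respectively.

The collection $g^{-1}\Phi(X)$ differs from $X$ in at most $m$ points. The linear parts of $g_1$ and $g_2$ have an eigenvalue $L$, and that of $g_3$ has an eigenvalue $1/L$. For $X\in\Omega_0$, equivariance therefore gives $\lambda_1(C_n(\Phi(X)))\ge L^2/R$ in the first two cases and $\lambda_p(C_n(\Phi(X)))\le R/L^2$ in the third. Now apply (2.3), and note that $\alpha^*$ is the smaller of the first two exponents. □

When $m=0$, $p\ge2$ and $n\ge p+2$, the two bounds cannot be reached together.

THEOREM 2.2. *Under* (2.1), *an affine equivariant $C_n$ with $\beta(C_n)\ge n-p$ has $\alpha(C_n)\le(n-p)\nu$.*

PROOF. Put $s=n-p$. Let $\Phi_+$ apply $g_2$ to $x_{p+1}$ only, and let $\Phi_-$ apply $g_2^{-1}$ to $x_{p+2},\dots,x_n$ only. They satisfy (2.3) with $\kappa$ of order $L^{-\nu}$ and $L^{-(s-1)}$, respectively. Since $\Phi_+(X)=g_2\Phi_-(X)$,
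$$\lambda_1(C_n(\Phi_+(X)))\ge L^2\lambda_p(C_n(\Phi_-(X))).$$
Hence for $0<\theta<1$,
$$1\lesssim L^\nu\Pr(\lambda_1>L^{2\theta})+L^{s-1}\Pr(\lambda_p\le L^{-2(1-\theta)}).$$
If $\alpha>s\nu$, choose $\theta<1/s$ with $\theta\alpha>\nu$. Then both terms tend to $0$, a contradiction. □

**3. Estimators that attain the bounds.** Let $n\ge2m+p+1$, which is the range permitted by Davies's bound. Put $s=n-m-p$ and $k=p+m+1$.

Building a covariance estimate from univariate scales of all projections goes back to Maronna, Stahel and Yohai (1992). Shifting the order statistics in these scales by an amount depending on $p$ is due to Tyler (1994). For the tails we combine the order statistics multiplicatively, and then pass to a convex body.

WINSORIZED GEOMETRIC MEAN ESTIMATOR. For an affine function $\varphi(x)=u^{\mathrm T}x+u_0$, let $r_1\le\dots\le r_n$ be the ordered values $|\varphi(x_i)|$. Define
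$$\sigma(\varphi)=\big(r_k^{\,m+1}\,r_{k+1}\cdots r_{n-m}\big)^{1/s},\qquad K=\{z:\ |u^{\mathrm T}z|\le\sigma(\varphi)\text{ for all }u,u_0\}. \tag{3.1}$$
The powers inside the parentheses add up to $s$. The set $K$ is compact, convex and symmetric. If it has interior points, let $\{z:z^{\mathrm T}(C_n^W)^{-1}z\le1\}$ be the ellipsoid of least volume containing $K$. Otherwise put $C_n^W=0$.

QUANTILE ESTIMATOR. Define $C_n^Q$ in the same way, with $\sigma(\varphi)=r_k$.

Neither estimator involves $\nu$. Both are Borel, since rational $u,u_0$ suffice in (3.1). Both are affine equivariant, since $K(AX+v)=AK(X)$.

By John (1948), the least ellipsoid containing a convex body lies inside the body after shrinking by the factor $p$ about its center, and by $\sqrt p$ if the body is symmetric. Consequently,
$$\inf_{\|u\|=1,\ u_0}\sigma(\varphi)\le\lambda_p^{1/2}\le\lambda_1^{1/2}\le\sqrt p\,\max_{z\in K}\|z\|. \tag{3.2}$$

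We need three lemmas. Each uses the classical device of choosing a basis of maximal volume. The first controls the left side of (3.2).

LEMMA 3.1. *Let $X$ be in general position and $\|u\|=1$. There is a set $U$ of $p$ indices such that the hyperplane $\Pi_U$ through the corresponding points satisfies $\operatorname{dist}(x_j,\Pi_U)\le(p+1)|\varphi(x_j)|$ for all $j\notin U$.*

PROOF. Let $w(x)=(1,x^\perp)\in\mathbb R^p$, where $x^\perp$ is the component of $x$ orthogonal to $u$. For $\eta>0$ put $\tau_i=|\varphi(x_i)|+\eta$. Choose $U$ to maximize $|\det(w(x_i)/\tau_i)_{i\in U}|$, and write $w(x)=\sum_{i\in U}c_i(x)w(x_i)$. Cramer's rule gives $|c_i(x_j)|\le\tau_j/\tau_i$.

The affine function $\psi=\varphi-\sum_{i\in U}\varphi(x_i)c_i$ vanishes on $\Pi_U$. Its derivative along $u$ is $1$, and $|\psi(x_j)|\le(p+1)\tau_j$. Hence $\operatorname{dist}(x_j,\Pi_U)\le(p+1)\tau_j$. Let $\eta\downarrow0$ along a sequence on which $U$ is constant. □

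For the right side of (3.2), fix $a\ge1$ and put
$$I=\{i:\|x_i\|>a\},\qquad d=|I|-s+1,\qquad \xi_i=\max(1,\|x_i\|/a).$$
For $i\in I$ let $\omega_i=x_i/\|x_i\|$. Introduce the Euclidean norm
$$\|y\|_a^2=y^{\mathrm T}M^{-1}y,\qquad M=\mathrm{Id}+\sum_{i\notin I}x_ix_i^{\mathrm T}.$$
Note that $\|x_i\|_a\le1$ for $i\notin I$. Let $\mathcal A_a$ be the event that one of the following holds:

- $d\ge p$.
- $1\le d\le p-1$, and all $\omega_i$ lie within $\|\cdot\|_a$-distance $1/a$ of one $d$-dimensional linear subspace.

LEMMA 3.2. *Outside $\mathcal A_a$, for every unit vector $e$ there is a linear function $\varphi$ with $\varphi(e)=1$, $r_k\le pa$ and $|\varphi(x_i)|\le pa\xi_i$ for all $i$.*

PROOF. There are $k-d$ indices outside $I$. If $d\le0$, take $\varphi(x)=e^{\mathrm T}x$.

Otherwise $1\le d\le p-1$. Measure distances, volumes and orthogonality with $\|\cdot\|_a$, and write $\bar y$ for the component of $y$ orthogonal to $e$. Choose $J\subset I$ with $|J|=d$ to maximize the volume spanned by $\{\bar\omega_i:i\in J\}$. This volume is positive, since $\mathcal A_a$ fails.

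For $i\in J$, let $\delta_i$ be the distance from $\bar\omega_i$ to the span $S_i$ of the other $d-1$ chosen vectors. By maximality, every $\bar\omega_j$ is within $\delta_i$ of $S_i$. Thus every $\omega_j$ is within $\delta_i$ of the $d$-dimensional space $S_i+\mathbb Re$, and it follows that $\delta_i>1/a$.

Let $\sum_{i\in J}c_i(y)\bar\omega_i$ be the orthogonal projection of $\bar y$ on the span of the chosen vectors. Then $|c_i(y)|\delta_i\le\operatorname{dist}(\bar y,S_i)$. Hence $|c_i(\omega_j)|\le1$ for $j\in I$, and $|c_i(x_j)|\le a$ for $j\notin I$. Put
$$\varphi(y)=e^{\mathrm T}y-\sum_{i\in J}c_i(y)\,e^{\mathrm T}\omega_i.$$
Then $\varphi(e)=1$ and $|\varphi(x_j)|\le(d+1)a\xi_j$ for all $j$. Moreover, $\varphi(x_j)=0$ for $j\in J$. Together with the $k-d$ indices outside $I$, this gives $k$ values that are at most $pa$. □

LEMMA 3.3. *For $0\le\eta<\nu$,*
$$\mathbb E\Big[\prod_{i=1}^n\xi_i^\eta;\ \mathcal A_a\Big]\lesssim a^{-\alpha^*}(1+\log a)^p.$$

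PROOF. Fix the set $I$, and bound the density of each point in $I$ by $c'\|x\|^{-p-\nu}$. The event depends on these points only through their directions. Integrating out their norms gives a factor $\lesssim a^{-\nu(s+d-1)}$ and leaves independent uniform directions. This settles the case $d\ge p$.

Let $1\le d\le p-1$. On $\mathcal A_a$, among any $d+1$ of the $\omega_i$ there is one within $\|\cdot\|_a$-distance $p/a$ of the span of the others. To see this, take a linear dependence among their approximations in the subspace, with largest coefficient $1$. Hence, if $J\subset I$ indexes $d$ directions of maximal volume, the other $s-1$ directions lie within $p/a$ of the span of these $d$.

Fix $J$, and condition on its directions and on the points outside $I$. Let $P$ be the ordinary orthogonal projection whose kernel is the span of the chosen directions, and let $G$ be the unit ball of $\|\cdot\|_a$. Each of the other directions must satisfy $P\omega\in(p/a)PG$. The same then holds on the segment from $0$ to $\omega$. Comparing volumes in the unit ball shows that this has probability
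$$\lesssim a^{-(p-d)}\operatorname{vol}_{p-d}(PG)\lesssim\max_T\prod_{i\in T}\frac{1+\|x_i\|}{a}.$$
Here $T$ runs over the sets of $p-d$ indices outside $I$, and the last step uses the Cauchy–Binet formula and Hadamard's inequality.

Raise this bound to the power $s-1$, replace the maximum by a sum, and use
$$\mathbb E\big[((1+\|x_1\|)/a)^{s-1};\ \|x_1\|\le a\big]\lesssim a^{-\min(\nu,s-1)}(1+\log a).$$
The resulting exponent is $\nu(s+d-1)+(p-d)\min(\nu,s-1)$, which is at least $\alpha^*$. Finally, sum over $J$ and $I$. □

THEOREM 3.1. *Let $m\ge0$ and $n\ge2m+p+1$. Both $C_n^W$ and $C_n^Q$ have breakdown point $(m+1)/n$ at every collection in general position. For every $\nu>0$ and every density satisfying* (2.1):

(i) *$\beta(C_n^W)=s$ and $\alpha(C_n^W)\ge s\nu$.*

(ii) *$\alpha(C_n^Q)=\alpha^*$.*

(iii) *$\alpha(C_n^W)=\alpha^*$ whenever $ms\ge(p-1)(s-m-1)$. In particular, this holds if $m\ge p-1$ or $n=2m+p+1$.*

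PROOF. Replace $m$ points of a collection in general position. Any $k$ points of the new collection include $p+1$ original ones, so $r_k$ is bounded away from $0$ uniformly over $\|u\|=1$. For $\|u\|=1$ and $u_0=0$, the value $r_{n-m}$ is at most the largest original norm. Since $r_k\le\sigma\le r_{n-m}$, (3.2) excludes breakdown. On the other hand, moving $m+1$ points to the hyperplane through $p$ others makes $K$ flat. This proves the first claim. By Theorem 2.1, only lower bounds on the exponents remain to be proved.

Given $\varphi$ with $\|u\|=1$, take $U$ from Lemma 3.1. Let $\delta_1\le\dots\le\delta_{n-p}$ be the distances from the other points to $\Pi_U$. Then $\delta_j\le(p+1)r_{p+j}$, so for $C_n^W$,
$$(p+1)^s\sigma(\varphi)^s\ge\delta_{m+1}^{m+1}\delta_{m+2}\cdots\delta_s\ge\delta_1\cdots\delta_s.$$
If $\lambda_p<a^{-2}$, there are therefore a set $U$ and $s$ further points whose distances to $\Pi_U$ have product less than $((p+1)/a)^s$. For fixed index sets, these distances are independent given the points in $U$. Markov's inequality and (2.2) yield $\Pr(\lambda_p<a^{-2})\lesssim a^{-\theta s}$ for every $\theta<1$. Hence $\beta(C_n^W)=s$.

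For the largest eigenvalue, let $\xi_{(1)}\le\dots\le\xi_{(n)}$ be the ordered $\xi_i$. Put
$$Z_a=(\xi_{(k+1)}\cdots\xi_{(n-m)})^{1/s}$$
for $C_n^W$, and $Z_a=1$ for $C_n^Q$. Apply Lemma 3.2 to the direction of any nonzero $z\in K$. It shows that $\|z\|\le paZ_a$ outside $\mathcal A_a$.

Now take the first $a$ among $1,2,4,\dots$ for which $\mathcal A_a$ fails. Such an $a$ exists, and $Z_a$ is nonincreasing in $a$. By (3.2), for $\gamma>0$,
$$\lambda_1^{\gamma/2}\lesssim Z_1^\gamma+\sum_{a=1,2,4,\dots}a^\gamma Z_a^\gamma\,\mathbf 1_{\mathcal A_a}. \tag{3.3}$$
If $Z_a\equiv1$, Lemma 3.3 shows that (3.3) has finite expectation for all $\gamma<\alpha^*$. This proves (ii), and also (i) and (iii) when $s=m+1$.

Let $s>m+1$. The factors in $Z_a^s$ are the $s-m-1$ smallest among the $s-1$ largest $\xi_i$. Consequently,
$$Z_a^\gamma\le\prod_{i=1}^n\xi_i^\eta,\qquad \eta=\frac{\gamma(s-m-1)}{s(s-1)}.$$
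By Lemma 3.3, (3.3) has finite expectation when $\gamma<\alpha^*$ and $\eta<\nu$. Thus
$$\alpha(C_n^W)\ge\min\Big\{\alpha^*,\ \frac{\nu s(s-1)}{s-m-1}\Big\}\ge s\nu.$$
The condition in (iii) says precisely that the second term in the minimum is at least $(s+p-1)\nu$, which is at least $\alpha^*$. □

COROLLARY 3.1. *Assume* (2.1) *and let $1\le m^*\le\lfloor(n-p+1)/2\rfloor$. Among affine equivariant covariance estimators with breakdown point at least $m^*/n$ in general position, the greatest two-sided tail performance is $n-p-m^*+1$.*

PROOF. Apply Theorems 2.1 and 3.1(i) with $m=m^*-1$. □

REMARK 3.1. The best two-sided performance is thus $n-p$ at breakdown point $1/n$, and only $\lfloor(n-p)/2\rfloor+1$ at the maximal breakdown point. Under the condition of Theorem 3.1(iii), no estimator with the same breakdown point improves on $C_n^W$ in either tail. Theorem 2.2 shows that some such condition is needed. For the remaining small values of $m$ we have not determined all attainable pairs $(\alpha,\beta)$. We make no claims about the efficiency or computation of these estimators.

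**4. Large deviations of minimum volume estimators.** Let $V_h$ be the least volume of the convex hull of $h$ data points. For an estimator $(t_n,C_n)$, write
$$E=\{x:(x-t_n)^{\mathrm T}C_n^{-1}(x-t_n)\le c_0^2\}.$$
We consider the following conditions. They are to hold at all collections in general position, with fixed positive constants $c_0,\kappa_1,\kappa_2$.

(V1) $E$ contains at least $h$ data points.

(V2) $\operatorname{vol}(E)\le\kappa_1V_h$.

(V3) $t_n+\kappa_2(E-t_n)$ lies in the convex hull of the data.

MINIMUM VOLUME ELLIPSOID ESTIMATOR. This estimator [Rousseeuw (1985)] minimizes the volume of $E$ subject to (V1). By John's theorem it satisfies (V2) and (V3). With $h=\lfloor(n+p+1)/2\rfloor$ and $p\ge2$, both of its components have breakdown point $\lfloor(n-p+1)/2\rfloor/n$ in general position [Lopuhaä and Rousseeuw (1991), Theorem 3.1].

$S$ ESTIMATORS. These minimize $\det C$ subject to $\sum_i\rho(d_i)\le nr\sup\rho$, where the $d_i$ are the Mahalanobis distances and $0<r\le(n-p)/(2n)$. The function $\rho$ is continuous, vanishes at $0$, increases strictly on $[0,c_0]$ and is constant afterwards.

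They satisfy (V1) and (V2) with $h=n-\lceil nr\rceil+1$. Indeed, if at least $nr$ points lay outside $E$, the constraint would force all the others to equal $t_n$, contrary to general position. Conversely, since $n-h<nr$, any ellipsoid containing $h$ points satisfies the constraint after enlargement by a fixed factor.

THEOREM 4.1. *Assume* (2.1). *Let $p\ge2$, $h\ge3p$, $n/2<h<n$ and $q=n-h$. If $(t_n,C_n)$ satisfies* (V1) *and* (V2), *then*
$$\nu+\min\Big\{\frac{q\nu}{p},\ h-p\Big\}\le\alpha(C_n)\le\nu+\min\Big\{\frac{q\nu}{p}+\frac{(p-1)(\nu+p-1)}2,\ h-p\Big\}. \tag{4.1}$$
*In particular, $\alpha(C_n)=\nu+h-p$ when $q\nu\ge p(h-p)$. If* (V3) *also holds, the same statements are true of $\alpha(t_n)$.*

PROOF. *The lower bound.* Let $H$ consist of $h$ data points in $E$. Its convex hull fills at least the fraction $1/\kappa_1$ of $E$. In coordinates that make $E$ a unit ball, this hull therefore has width bounded below in every direction. If $N$ is the largest norm in $H$, it follows that $\lambda_1^{1/2}+\|t_n\|\lesssim N$.

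Let $R$ be the maximum of $1$ and the $h$th smallest norm in the sample. By (V2), the hull of $H$ has volume $\lesssim R^p$. Also,
$$\Pr(a<N\le2R)\lesssim a^{-(q+1)\nu},$$
so we may suppose that $N>\max(a,2R)$ and $b\le R<2b$ for some $b\in\{1,2,4,\dots\}$.

At the cost of a union bound over labelings, let $H=\{x_1,\dots,x_h\}$, with $\|x_1\|=N$ and $\|x_2\|\le R$. The latter is possible because $h>n/2$. If $b\ge2$, we also fix $q$ indices other than $1$ whose points have norm at least $b$.

Let $y_i$ be the projection of $x_i$ on the orthogonal complement of $x_1-x_2$. A convex body containing a segment of length $\ell$ has volume at least $\ell/p$ times the volume of its projection along that segment. Hence the hull of $y_2,\dots,y_h$ has $(p-1)$-volume $\lesssim w:=b^p/a$.

Relabel so that $y_2,\dots,y_{p+1}$ span the largest simplex with vertex $y_2$. By Cramer's rule, the remaining $h-p-1$ projections lie in a parallelotope of volume $\lesssim w$ that is determined by this simplex.

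Now expose the observations in order. The first costs a factor $a^{-\nu}$. Given $x_1$ and $x_2$, the volume of the simplex is a constant times a product of successive distances to affine subspaces. By (2.2) and Markov's inequality, making it $\lesssim w$ costs $w^\theta$ for any $\theta<1$. Each of the next $h-p-1$ points costs $w$. By (2.2) and the density bound preceding it, each of the $q$ norm restrictions costs a further $b^{-\nu}$. Altogether,
$$\Pr(N>a)\lesssim a^{-(q+1)\nu}+a^{-\nu}\sum_{b=1,2,4,\dots}b^{-q\nu}\min(1,b^p/a)^{\theta(h-p)}.$$
The sum is $\lesssim a^{-\min\{q\nu/p,\,\theta(h-p)\}}\log a$. Letting $\theta\uparrow1$ proves the lower bound for both $C_n$ and $t_n$.

*The upper bounds.* We construct two events on which $E$ must contain a very distant point $x_1$. In both we first choose $x_1$, and then rotate the coordinates so that it lies in the direction of the first unit vector $e$. This is harmless because the bounds in (2.1) are rotation invariant.

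For the first event, fix a small $\delta>0$ and let $D\to\infty$. Place the observations in three groups.

- There are $p$ *ladder points*. The one at level $p$ is $x_1$, with $D^p\le\|x_1\|\le2D^p$. For $1\le j<p$, the one at level $j$ lies in $[D^j,2D^j]\times[-1,1]^{p-1}$.
- There are $h-p$ *inner points*, in small neighborhoods of fixed points in general position inside the unit ball.
- There are $q$ *outer points*, in $D/\delta$ times small neighborhoods of fixed points $z_1,\dots,z_q$. These satisfy $e^{\mathrm T}z_i>0$ and are chosen so that $0,e,z_1,\dots,z_q$ are affinely independent in every subfamily of at most $p+1$.

For fixed $\delta$, this event has probability
$$\gtrsim D^{-p\nu}\,D^{-(\nu+p-1)p(p-1)/2}\,D^{-q\nu}. \tag{4.2}$$
The ladder and inner points show that $V_h\lesssim D^p$, with a constant independent of $\delta$.

Consider any $h$ points that omit $x_1$. If more than $p$ of them are outer points, their hull has volume $\gtrsim(D/\delta)^p$. Otherwise they include at least $h-2p+1\ge p+1$ inner points, so their hull contains a ball of fixed radius inside the unit ball. Let $j\le p-1$ be the highest ladder level they include, with $j=0$ if there is none. They must then include at least $p-j$ outer points. Seen from that ball, these outer points and the ladder point at level $j$ have uniformly independent directions for large $D$. The hull therefore has volume
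$$\gtrsim D^j(D/\delta)^{p-j}\ge D^p/\delta,$$
again with a constant independent of $\delta$. For small $\delta$, (V1) and (V2) thus force $x_1\in E$. Taking $a$ of order $D^p$ in (4.2) gives the first exponent on the right of (4.1).

For the second event, let $a\le\|x_1\|\le2a$, and let $\Pi_0$ be a hyperplane containing the first axis. Fix $z_2,\dots,z_n$ in the open unit ball such that:

- $z_2,\dots,z_h\in\Pi_0$;
- $z_2,\dots,z_p$, together with the direction $e$, affinely span $\Pi_0$;
- no hyperplane contains $h$ of the $z_i$.

Choose $\epsilon>0$ so that, whenever $\|x_i-z_i\|\le\epsilon$ for all $i\ge2$, these points lie in the unit ball and any $h$ of them have a hull of volume bounded below.

Require $\|x_i-z_i\|\le\epsilon$ for all $i\ge2$. Take $x_2,\dots,x_p$ so close to $z_2,\dots,z_p$ that, for large $a$, the hyperplane $\Pi$ through $x_1,\dots,x_p$ passes within $\epsilon/2$ of $z_{p+1},\dots,z_h$. Finally, require $x_{p+1},\dots,x_h$ to lie within $\delta/a$ of $\Pi$.

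For fixed $\delta$, this event has probability $\gtrsim a^{-\nu-(h-p)}$. The hull of $x_1,\dots,x_h$ has volume $\lesssim a\cdot\delta/a=\delta$. For small $\delta$, (V1) and (V2) again force $x_1\in E$.

On both events, $E$ also contains a point $x$ with $e^{\mathrm T}x\le\|x_1\|/2$. Its half-width in the direction $e$ is therefore at least $\|x_1\|/4$, so $\lambda_1^{1/2}\gtrsim\|x_1\|$. Moreover, all data points satisfy $e^{\mathrm T}x\ge-1$. Under (V3) this gives $e^{\mathrm T}t_n\ge\kappa_2\|x_1\|/4-1$. The upper bounds follow. □

REMARK 4.1. For the MVE, and for $S$-estimators with $r=(n-p)/(2n)$, both $q$ and $h-p$ are within $1$ of $m^*=\lfloor(n-p+1)/2\rfloor$. For fixed $p\ge2$ and $\nu$ we obtain
$$\alpha/\nu=m^*/\max(p,\nu)+O(1).$$
At the same breakdown point, Theorem 3.1 gives $\alpha/\nu=m^*+O(1)$.

For example, take $n=100$ and $p=2$. At the Cauchy distribution, the exponent of the MVE lies between $25.5$ and $26.5$, while the optimum is $51$. At the $t$ distribution with $10$ degrees of freedom, it is $59$, while the optimum is $510$. When $q\nu<p(h-p)$, the bounds (4.1) leave a gap, which is bounded independently of $n$.

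REMARK 4.2. For the MVE location estimator, under the assumptions of Theorem 4.1, $B=1+(h-p)/\nu$ for all large $\nu$. This tends to $1$, the performance of the sample mean, as $\nu\to\infty$. So the protection that (1.1) gives to monotone estimators over the whole class of algebraic tails is entirely absent here.

**5. Tail exponents of one-step reweighted estimators.** Let $w\ge0$ be bounded and nonincreasing, positive on $[0,c_0]$, and zero beyond some $c_1\ge c_0$. Given an initial estimate $(t_n,C_n)$ with Mahalanobis distances $d_i$, put
$$\pi_i=\frac{w(d_i)}{\sum_jw(d_j)},\qquad t_n'=\sum_i\pi_ix_i,\qquad C_n'=\sum_i\pi_i(x_i-t_n')(x_i-t_n')^{\mathrm T}.$$
Lopuhaä and Rousseeuw (1991), Theorem 5.1, proved that this step does not lower the breakdown point of affine equivariant initial estimates whose ellipsoid always covers at least $\lfloor(n+p+1)/2\rfloor$ points. It does not repair their tails.

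THEOREM 5.1. *Under the assumptions of Theorem* 4.1, *let the initial estimator satisfy* (V1) *and* (V2) *with the constant $c_0$. Then $\alpha(C_n')$ and $\alpha(t_n')$ both satisfy* (4.1).

PROOF. We verify (V1)–(V3) for $(t_n',C_n')$. Let $H$ consist of $h$ data points in $E$. Each has weight at least $\pi=w(c_0)/(nw(0))$. Thus $C_n'$ is nonsingular, and every point of $H$ has Mahalanobis distance at most $\pi^{-1/2}$ with respect to $(t_n',C_n')$. This is (V1) for the ellipsoid $E'$ of that radius.

In the ordering of symmetric matrices,
$$C_n'\le\sum_i\pi_i(x_i-t_n)(x_i-t_n)^{\mathrm T}\le c_1^2C_n,$$
which gives (V2).

Finally, let $Q$ be the convex hull of $H$. Shifting weight among the points of $H$ shows that $t_n'+\pi(Q-Q)$ lies in the convex hull of the data. Since $Q$ fills a fixed fraction of $E'$, the set $Q-Q$ contains a fixed multiple of $E'-t_n'$. This is (V3), and Theorem 4.1 applies. □

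The minimum covariance determinant estimator of Rousseeuw (1985), based on $h$ points, is covered as well. It satisfies (V1) and (V3) by the argument just given, with weights $1/h$. It satisfies (V2) by John's theorem, because the covariance matrix of points in an ellipsoid is dominated by the matrix of that ellipsoid.
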